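# THE SAMPLE COMPLEXITY OF FAIRNESS ACROSS ACCEPTANCE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score function is often trained before its acceptance rate is known and applied without access to the sensitive attribute. The global fairness framework addresses this setting by maximizing accuracy, averaged over acceptance rates, under a budget on the average group disparity. Both averages can be estimated at the parametric rate, which suggests that fairness at all rates needs no more data than fairness at one. We show that it needs polynomially more, and we determine the minimax sample complexity up to absolute constants. Consider a class whose level sets have VC dimension $d$ and which contains a score of constant disparity. Meeting a budget $\varepsilon$ while coming within $\delta$ of the best feasible accuracy takes, in the worst case,

$$\Theta\Big(\frac{dm+m^2}{\delta^2}+\frac1{\varepsilon^2}\Big)\ \text{ samples},\qquad m=\min\{\varepsilon^{-1/3},\delta^{-1/2}\}.$$

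For $\delta=\varepsilon$ this is $\Theta(d\varepsilon^{-7/3}+\varepsilon^{-8/3})$, and the exponent $8/3$ already occurs for linear scores in the plane. If either the acceptance rate is known or the sensitive attribute is available, $O(d\varepsilon^{-2})$ samples suffice. The same characterization holds for the Kolmogorov–Smirnov constraint and for equality of opportunity. It rests on a sharp repair theorem: a global fairness gap $\varepsilon$ can be removed at an AUC cost of order $\varepsilon^{2/3}$, and in general at no smaller cost.

## 1 INTRODUCTION

Admissions, lending and screening systems rank individuals first and decide how many to accept later. Anonymous (2027) formalizes fair learning in this setting through the *global fairness gap*, the group disparity averaged over acceptance rates, and *global accuracy*, the corresponding average of accuracy. The proposed problem is to maximize global accuracy under a budget on the gap. That work proves that the gap of a fixed score can be estimated at rate $n^{-1/2}$. It leaves open how much data is needed to solve the learning problem, and hence what it costs to postpone the choice of acceptance rate.

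Existing theory answers neighboring questions. For a single classifier, Woodworth et al. (2017) combine constrained risk minimization with a correction on held-out data, and Zeng et al. (2024) obtain minimax rates when the sensitive attribute is available. Closest to our question, Hou & Zhang (2024) require the budget to hold with high probability and obtain nearly minimax rates for attribute-blind nonparametric classification. For real-valued predictions, the attribute-aware problem is well understood through quantile matching (Feldman et al., 2015; Chzhen & Schreuder, 2022). In the blind case, Divol & Gaucher (2024) characterize the optimal fair regressor, while Agarwal et al. (2019), Vogel et al. (2021) and Taturyan et al. (2024) prove upper bounds for penalized objectives or approximately satisfied constraints. To our knowledge, no earlier result gives the sample complexity of a fair blind score or separates it from that of a fair classifier.

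Our starting point is that a small error in the disparity curve can be expensive to correct. A learner that cannot see the sensitive attribute must correct each oscillation of the curve separately, or blur the ranking until the oscillations cancel. Balancing these options determines an *effective number of acceptance rates*, which governs the sample complexity.

We make three contributions.

- We determine the minimax sample complexity of globally fair learning. The upper and lower bounds agree up to absolute constants in every parameter, and the lower bound applies to all learners, including improper and randomized ones.
- We prove that removing a global fairness gap $\varepsilon$ costs order $\varepsilon^{2/3}$ in global accuracy in the worst case.
- We give an optimal learner, which follows constrained empirical AUC maximization with post-processing. Its analysis includes a VC bound for nested differences that has no logarithmic factor.

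## 2 Learning a Fair Score Function from Samples

Let $(X,Y,Z)\sim P$, with features $X\in\mathcal X$, label $Y\in\{-1,1\}$ and sensitive attribute $Z\in\{-1,1\}$. Write $P_z$ for the law of $X$ given $Z=z$, and $\operatorname{gap}(B):=P_1(B)-P_{-1}(B)$. A *score* is a real function of $X$ and, possibly, of an independent random seed. The attribute $Z$ is observed only in training. We make the usual measurability assumptions, and $c,C$ denote positive absolute constants that may change between occurrences.

**Utility and Fairness across Acceptance Rates.** If a score $s$ has CDF $F$, its *rank* is $U_s:=F(s-)+V\,(F(s)-F(s-))$, where the independent uniform variable $V$ breaks ties. The rank is uniform on $[0,1]$, and acceptance at rate $\alpha$ means $U_s>1-\alpha$. The signed disparity curve is

$$D_s(u):=\mathbb P(U_s>u\mid Z=1)-\mathbb P(U_s>u\mid Z=-1).$$

The global fairness gap, the Kolmogorov–Smirnov (KS) gap and global accuracy are

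$$\Delta_G(s):=\|D_s\|_1,\qquad \mathrm{KS}(s):=\|D_s\|_\infty,\qquad \mathrm{GAcc}(s):=\mathbb P(Y=-1)+\mathbb E[YU_s].\tag{1}$$

The last expression is the accuracy averaged over a uniform $\alpha$, since an individual of rank $u$ is then accepted with probability $u$. It is an increasing affine function of AUC (Flach et al., 2011; Anonymous, 2027). Throughout, $\Delta$ stands for either $\Delta_G$ or $\mathrm{KS}$. A score is *exactly fair* if $D_s\equiv0$.

**Score Classes and Distributions.** Let $\mathcal S$ be a class of deterministic scores. Its *level sets* are $\{s>t\}$ and $\{s\ge t\}$ for $s\in\mathcal S$ and $t\in[-\infty,\infty]$. Their VC dimension is the *level dimension* of $\mathcal S$. We consider all distributions satisfying

$$\min_z\mathbb P(Z=z)\ge\pi,\qquad \sup_{s\in\mathcal S}\mathrm{KS}(s)\ge\tau.\tag{2}$$

The second condition measures how unfair the class can be. If that supremum is below the budget, the fairness constraint excludes nothing.

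**Sample Complexity.** A learner receives $n$ i.i.d. observations and returns a score $T$, which need not lie in $\mathcal S$. It *succeeds* if

$$\Delta(T)\le\varepsilon\quad\text{and}\quad \mathrm{GAcc}(T)\ge \mathrm{GAcc}(s)-\delta\ \text{ for every } s\in\mathcal S \text{ with }\Delta(s)\le\varepsilon.\tag{3}$$

Let $n_\Delta(\mathcal S)$ be the least $n$ for which some learner succeeds with probability at least $1-\beta$ under every $P$ satisfying Eq. (2).

## 3 Sample Complexity under Acceptance-Rate Uncertainty

**The Cost of Removing Disparity.** Call a set $Q\subseteq\mathcal X$ a *proxy* if $g:=\operatorname{gap}(Q)>0$. A disparity $\varepsilon$ at one threshold can be cancelled by letting the proxy decide for about an $\varepsilon/g$ fraction of the population. A curve with $k$ alternating bumps of height $\varepsilon$ needs $k$ such corrections. Alternatively, blurring ranks at scale $1/k$ erases all finer bumps, at a cost of only $1/k^2$. This suggests balancing $k\varepsilon/g$ against $1/k^2$.

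**Theorem 3.1** (Repair)**.** *Let $Q$ be a proxy with gap $g$. For every score $s$ there is an exactly fair score $T$, a randomized function of $s$ and $\mathbf 1_Q$, with*

$$\mathrm{GAcc}(T)\ge \mathrm{GAcc}(s)-3\big(\Delta_G(s)/g\big)^{2/3}.$$

Corollary 5.4 shows that this bound is sharp up to a constant factor.

**The Effective Number of Acceptance Rates.** The balance above occurs at $k\asymp(g/\varepsilon)^{1/3}$. A learner that may lose $\delta$ can also ignore all structure finer than $\sqrt\delta$.

**Definition 3.2** (Effective number of acceptance rates)**.** *We set*

$$m:=\big\lceil\min\{(\tau/\varepsilon)^{1/3},\ \delta^{-1/2}\}\big\rceil.$$

**Theorem 3.3** (Sample complexity)**.** *There is an absolute constant $c>0$ with the following property. Let $\Delta\in\{\Delta_G,\mathrm{KS}\}$, $d\ge2$, $\pi\in(0,1/2]$, $\beta\in(0,1/10]$ and $\tau,\delta,\varepsilon/\tau\in(0,c]$. Then, up to absolute constants,*

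$$\sup_{\mathcal S}\,n_\Delta(\mathcal S)\ \asymp\ \frac1\pi\left(\frac{dm+m^2\log(1/\beta)}{\tau^2\delta^2}+\frac{\log(1/\beta)}{\varepsilon^2}\right),\tag{4}$$

*where the supremum is over classes of level dimension at most $d$.*

The term $dm$ arises because the learner may face a separate $d$-dimensional problem in each of $m$ ranges of acceptance rates. The term $m^2$ arises because the learner must leave a safety margin of order $n^{-1/2}$ in its budget, and each unit of budget can be worth $m/\tau$ in accuracy.

Table 1 shows that the extra cost requires both an unknown acceptance rate and an unavailable attribute.

Table 1: Sample complexity for fixed $\tau,\pi,\beta$. The first two rows are Proposition 4.3.

| Acceptance rate | $Z$ at deployment | Samples |
|---|---|---|
| Known | No | $O(d\delta^{-2}+\varepsilon^{-2})$ |
| Unknown | Yes | $O(d\delta^{-2}+\varepsilon^{-2})$ |
| Unknown, $\varepsilon\le\delta^{3/2}$ | No | $\Theta(d\delta^{-5/2}+\varepsilon^{-2})$ |
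| Unknown, $\varepsilon\ge\delta^{3/2}$ | No | $\Theta\big((d\varepsilon^{-1/3}+\varepsilon^{-2/3})\,\delta^{-2}\big)$ |

## 4 Learning Algorithm

We use the two-stage design of Woodworth et al. (2017). The new ingredients are the post-processing family and the analysis of how the first stage overfits.

**Training and Post-Processing.** Let $\mathcal T(s,Q)$ consist of the scores that, for each value of their seed, are either a nondecreasing function of $s(x)$ or a function of $\mathbf 1_Q(x)$. Put $\zeta:=\min\{\varepsilon/4,\tau\delta/m\}$ and split the sample in half. Empirical quantities are those of Eq. (1) under the empirical distribution.

1. On the first half, choose $\hat s\in\mathcal S\cup\{0\}$ that maximizes empirical global accuracy subject to empirical $\Delta\le\varepsilon+\zeta$. Also choose, among level sets and their complements, a set $Q$ of largest empirical gap.
2. On the second half, return $T\in\mathcal T(\hat s,Q)$ that maximizes empirical global accuracy to within $\delta$, subject to empirical $\Delta\le\varepsilon-\zeta$.

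The constant score is feasible in both steps.

**Overfitting Is Cheap to Repair.** Uniform convergence allows $\hat s$ to exceed the budget by order $\sqrt{d/n}$. Removing this excess by Theorem 3.1 alone would lead to $dm^2$ in place of $dm$ in Eq. (4). We instead split the error of the empirical disparity curve into two parts. One has small total variation and is cancelled by the proxy at linear cost. The other is $m$ times smaller.

An *$m$-band set* is a set $\{x:s(x)\in I\}$, where $s\in\mathcal S$ and $I$ is a union of at most $m$ intervals. Let $d_m$ be the VC dimension of these sets.

**Theorem 4.1** (Upper bound)**.** *Let $0<\varepsilon\le2\tau\le2$ and $\delta,\beta\in(0,1/2]$. Suppose that Eq. (2) holds and*

$$n\ge\frac C\pi\left(\frac{d_m+m^2\log(1/\beta)}{\tau^2\delta^2}+\frac{\log(1/\beta)}{\varepsilon^2}\right).$$

*Then, with probability at least $1-\beta$, the algorithm satisfies Eq. (3) with $C\delta$ in place of $\delta$.*

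**Bounding the Band Dimension.** Unions of $m$ sets from a class of VC dimension $d$ can have VC dimension of order $dm\log m$ (Eisenstat & Angluin, 2007). Nested differences avoid the logarithm for intersection-closed classes (Helmbold et al., 1990). For band sets, no closure assumption is needed.

**Theorem 4.2** (Band dimension)**.** *If $\mathcal S$ has level dimension $d$, then $d_m\le300\,dm$ for every $m\ge1$.*

These theorems also cover the problem without the second condition in Eq. (2). A preliminary test certifies either that every score is feasible, in which case empirical maximization suffices, or that the condition holds with $\tau=\varepsilon/2$. This takes $O\big((d+\log(1/\beta))/(\pi\varepsilon^2\delta^2)\big)$ samples in total, which Theorem 3.3 with $\tau=\varepsilon/c$ shows to be optimal for small $\varepsilon$ and $\delta$.

**Proposition 4.3** (Known rate or known attribute)**.** *Up to a constant factor, the sample size in Eq. (4) with $m=1$ suffices in either of the following cases.*

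*(a) Accuracy and disparity in Eq. (3) are measured at one known acceptance rate $\alpha$.*

*(b) The returned score may use $Z$.*

## 5 Lower Bounds

**A Hard Family.** We specify a distribution by the law of $X$ and two functions $y,w$ with $|y|\le1$, $|w|\le1/2$ and $\mathbb Ew(X)=0$. Given $X$, let $Y$ and $Z$ be independent with

$$\mathbb E[Y\mid X]=y(X),\qquad \mathbb P(Z=1\mid X)=\pi+\pi(1-\pi)w(X).$$

Then $\mathbb P(Z=1)=\pi$ and $D_s(u)=\mathbb E[w(X)\mathbf 1\{U_s>u\}]$.

**Example 5.1.** *Fix $\tau\le1/34$, an integer $k\ge1$ and $\gamma,\sigma\in[0,\tau/k^2]$. Put $h:=1/(8k)$ and $\lambda:=k/(64\tau)$. We partition $[0,1]$ into intervals, called cells, and assign to each cell finitely many points of $\mathcal X$ whose total mass is its length.*

- *The cell $[0,1/4]$ holds $K:=\{x_+,x_-\}$. Each point has mass $1/8$, with $y(x_\pm)=-1$ and $w(x_\pm)=\pm16\tau$.*
- *The cell $[1/4,1/2]$ holds one point, with $y=w=0$.*
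- *The interval $[1/2,1]$ consists of blocks $j=1,\dots,k$, each made of four cells of length $h$. A cell has side $\chi=1$ if it lies above the midpoint of its block, and $\chi=-1$ otherwise. Its points are as follows.*

| Cell of block $j$ | Points | Mass of each | $y$ | $w$ |
|---|---|---|---|---|
| Outer | one point | $h$ | $4hj+\chi h$ | $(-1)^j\chi\sigma$ |
| Middle | one anchor | $h/2$ | $4hj+2\chi\lambda\gamma$ | $(-1)^j\chi\gamma$ |
| Middle | $d$ hidden points | $h/(2d)$ | $4hj$ | $-(-1)^j\chi\gamma$ |

*The $2d$ hidden points of each block form $d$ fixed pairs. A vector $\omega\in\{-1,1\}^{kd}$ decides which point of each pair goes to the upper middle cell, and the other point goes to the lower one. Call the resulting distribution $P^\omega$. Let $s_\omega(x)$ be the midpoint of the cell of $x$, and let $s_0(x):=\mathbf 1\{x\ne x_-\}$.*

The law of $(X,Y)$ does not depend on $\omega$, and $\mathrm{KS}(s_0)=2\tau$. Under $P^\omega$, the curve $D_{s_\omega}$ vanishes on $[0,1/2]$. On block $j$ it is a trapezoid that equals $(-1)^j\sigma h$ over the two middle cells. Hence $\mathrm{KS}(s_\omega)=\sigma h$ and $\Delta_G(s_\omega)=3\sigma h/8$. For either choice of $\Delta$, we can therefore arrange $\Delta(s_\omega)=\varepsilon_0$ whenever $0\le22k^3\varepsilon_0\le\tau$.

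**A Bound Valid for Every Score.** If $\Delta=\Delta_G$, let $\Omega:=[1/2,1]$ and $\kappa:=1$. If $\Delta=\mathrm{KS}$, let $\Omega$ be the union of the middle cells and $\kappa:=1/4$. In both cases $\int_\Omega|D_T|\le\kappa\Delta(T)$, with equality for $T=s_\omega$. For a hidden point $x$, let $\chi(x)$ be its side and $o(x)$ the midpoint of its block.

**Lemma 5.2.** *Under $P^\omega$, every score $T$, with rank $U$, satisfies*

$$\begin{aligned}\mathrm{GAcc}(s_\omega)-\mathrm{GAcc}(T)\ \ge\ &\lambda\Big(\kappa\Delta(s_\omega)-\int_\Omega|D_T|\Big)+\frac18\,\mathbb P\big(X\in K,\ U>\tfrac38\big)\\&+2\lambda\gamma\,\mathbb E\big[\big(\chi(X)(o(X)-U)\big)_+;\ X\text{ hidden}\big].\end{aligned}$$

A nearly optimal fair score must therefore spend nearly its whole budget and must identify the sides of many hidden points. Both requirements need data.

**Theorem 5.3** (Lower bound)**.** *Under the assumptions of Theorem 3.3, let $k=\lfloor m/2^{11}\rfloor$.*

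*(a) The class $\{s_\omega\}_\omega\cup\{s_0\}$ has level dimension at most $d$, and it requires $n\ge c\,dm/(\pi\tau^2\delta^2)$.*

*(b) Every class containing $s_0$ and one $s_\omega$ requires*

$$n\ge\frac{c\log(1/\beta)}{\pi}\Big(\frac{m^2}{\tau^2\delta^2}+\frac1{\varepsilon^2}\Big).$$

*Both bounds persist if the learner competes only with scores satisfying $\Delta(s)\le\varepsilon_0$, where $0\le\varepsilon_0\le\varepsilon$ and $\varepsilon-\varepsilon_0\le2\tau\delta/m$.*

In particular, when $\varepsilon\le\tau\delta^{3/2}$, the rate $d\delta^{-5/2}$ is necessary even to compete with exactly fair scores.

**Corollary 5.4.** *(a) For $\tau\le1/34$ and $0<\varepsilon\le\tau/22$, there is a distribution with a proxy of gap $2\tau$ and a score $s$ with $\Delta(s)=\varepsilon$ such that every exactly fair score has global accuracy at most $\mathrm{GAcc}(s)-c(\varepsilon/\tau)^{2/3}$.*

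*(b) Fix $\tau,\pi,\beta$ as in Theorem 3.3. Let $\mathcal S$ be a class on $[0,1]^2$ of finite level dimension that contains both coordinate functions, such as the linear scores. For $\delta=\varepsilon\to0$, we have $n_\Delta(\mathcal S)=\Theta(\varepsilon^{-8/3})$.*

## 6 Conclusion

We determined how much data is needed to learn an accurate score that stays within a fairness budget across acceptance rates. Without the sensitive attribute, the amount is polynomially larger than for one known rate, although the fairness gap itself is no harder to estimate. The cause is the $2/3$ power in the cost of repair.

Our results are worst-case and information-theoretic. The optimal learner returns a randomized score and assumes that the empirical problems can be solved. Attaining the same rates efficiently, and extending them to many groups, are natural next questions.

## ETHICS STATEMENT

The repair studied here re-scores a small random fraction of individuals using a proxy for the sensitive attribute. It establishes what is statistically possible and may be inappropriate or unlawful in a particular application.

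## REFERENCES

A. Agarwal, M. Dudík, and Z. S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. In *ICML*, 2019.

Anonymous. Global fairness: Learning fair score functions across acceptance rates. Submitted to *ICLR*, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*, 2022.

V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.

M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full swap regret and discretized calibration. In *ALT*, 2025.

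P. Flach, J. Hernández-Orallo, and C. Ferri. A coherent interpretation of AUC as a measure of aggregated classification performance. In *ICML*, 2011.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.

X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

G. Taturyan, E. Chzhen, and M. Hebiri. Regression under demographic parity constraints via unlabeled post-processing. In *NeurIPS*, 2024.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vogel, A. Bellet, and S. Clémençon. Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints. In *AISTATS*, 2021.

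B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In *COLT*, 2017.

X. Zeng, G. Cheng, and E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.

---

Appendix A treats equality of opportunity, and Appendix B contains the proofs.

## A Extension to Equality of Opportunity

For equality of opportunity, condition on $\{Z=z,Y=1\}$ in the definitions of $P_z$ and $D_s$, while still ranking within the whole population. Replace the first condition of Eq. (2) by $\min_z\mathbb P(Z=z,Y=1)\ge\pi$ and $p:=\mathbb P(Y=1)\ge1/4$, with $\pi\le1/8$. Theorem 3.3 then remains true, with two changes to its proof.

In the upper bound, only Eq. (5) uses that the population is a mixture of $P_1$ and $P_{-1}$. The empirical population now dominates $\hat p$ times such a mixture, and $\hat p\ge1/8$ on event (i) in the proof of Theorem 4.1. Thus Eq. (5) holds with $16$ in place of $2$.

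In the lower bound, halve $y$, which halves all differences in accuracy. Then $\eta(x):=\mathbb P(Y=1\mid X=x)\in[1/4,3/4]$. With $\pi':=\pi/p$, set

$$\mathbb P(Z=1\mid X,Y=1)=\pi'+\pi'(1-\pi')\,p\,w(X)/\eta(X),$$

and let $Z$ be a fair coin when $Y=-1$. For small $\tau$ this is a valid distribution, and $P_1-P_{-1}$ again has density $w$ with respect to the law of $X$. Eq. (8) holds with $12$ in place of $4$, so only constants change.

## B Proofs

### B.1 Proofs Related to Section 3

**Lemma B.1.** *Let $Q$ be a proxy with gap $g$. Let $\nu$ be a signed measure on $[0,1]$ of total mass zero and total variation $\|\nu\|<\infty$. Put $A(u):=\nu((u,1])$ and $\rho:=\|\nu\|/(2g)$. For every score $s$ there is a score $T$ with*

$$\mathrm{GAcc}(T)\ge\mathrm{GAcc}(s)-2\rho,\qquad \mathrm{KS}(T)\le\|D_s-A\|_\infty.$$

*If $\nu$ has a density that is constant on each interval $(\frac{j-1}m,\frac jm)$, then also $\Delta_G(T)\le(1+m\rho)\|D_s-A\|_1$.*

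*Proof.* Assume $\nu\ne0$, and let $\mu_+,\mu_-$ be its positive and negative parts, normalized to probability measures. Draw $R\sim\mu_-$ if $X\in Q$, and $R\sim\mu_+$ otherwise. The event $\{R>u\}$ has gap $g(\mu_--\mu_+)((u,1])=-A(u)/\rho$.

Let $T=U_s$ with probability $1/(1+\rho)$, and $T=R$ otherwise. The event $\{T>u\}$ has gap $(D_s(u)-A(u))/(1+\rho)$. Tie-breaking only interpolates between gaps at thresholds, so the KS bound follows.

The CDF of $T$ is within $\rho$ of the identity on $[0,1]$, so $|U_T-T|\le\rho$. Since $\mathbb P(T\ne U_s)\le\rho$, we get $\mathbb E|U_T-U_s|\le2\rho$, which gives the accuracy bound.

Under the last assumption, $\mu_\pm$ have densities at most $m$. Hence $T$ has a density at most $1+m\rho$, and integrating the absolute gap against it gives the bound on $\Delta_G$. □

*Proof of Theorem 3.1.* We use unbiased rounding, whose second-order cost is familiar from calibration (e.g., Fishelson et al., 2025). For an integer $k\ge1$, let $J:=\lfloor kU_s+V'\rfloor$, where $V'$ is independent and uniform on $[0,1)$. Then $\mathbb E[YJ/k]=\mathbb E[YU_s]$.

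The values $0,1,\dots,k$ of $J$ have probabilities $\frac1{2k},\frac1k,\dots,\frac1k,\frac1{2k}$. Averaged over tie-breaking, $U_J$ therefore equals $J/k$, except for an error of $1/(4k)$ when $J\in\{0,k\}$. Hence $\mathrm{GAcc}(J)\ge\mathrm{GAcc}(s)-1/(4k^2)$.

The curve $D_J$ is piecewise linear and vanishes at both ends. Its values at the interior vertices are the gaps of the events $\{J\ge j\}$, namely $k\int_{(j-1)/k}^{j/k}D_s$ for $1\le j\le k$. Its total variation is thus at most $2k\Delta_G(s)$. Applying Lemma B.1 to $J$ with $A=D_J$ gives an exactly fair score with total loss at most

$$\frac1{4k^2}+2kx,\qquad x:=\Delta_G(s)/g.$$

For $0<x\le1$, take $k=\lceil x^{-1/3}/2\rceil\le x^{-1/3}$. The loss is then at most $3x^{2/3}$. For $x=0$ keep $s$, and for $x>1$ use a constant score. □

Both constructions use only ranks, nondecreasing maps and mixing with random functions of $\mathbf 1_Q$. They therefore map each family $\mathcal T(s',Q)$ into itself.

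*Proof of Theorem 3.3.* For the upper bound, apply Theorems 4.1 and 4.2 with $\delta/C$ in place of $\delta$. This changes $m$ by at most a constant factor. For the lower bound, both parts of Theorem 5.3 apply to the class in its part (a). □

### B.2 Proofs Related to Section 4

Let $\hat P$ be an empirical distribution in which both groups occur, and mark its quantities with hats. For a class $\mathcal C$ of sets containing $\emptyset$ and $\mathcal X$, define

$$\operatorname{dev}(\mathcal C):=\sup_{B\in\mathcal C}\Big(\sum_z|(\hat P_z-P_z)(B)|+\sum_{y=\pm1}|(\hat P-P)(X\in B,Y=y)|\Big).$$

For a class of VC dimension $v$, the empirical frequencies from $N$ i.i.d. points are uniformly within $C\sqrt{(v+\log(1/\beta))/N}$ of the true probabilities, with probability $1-\beta$ (Boucheron et al., 2013, Chapters 6 and 13). Apply this to the whole sample and within each group, using a Chernoff bound for the group sizes. If $\pi n\ge C\log(1/\beta)$, then with probability $1-\beta$ both groups occur and

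$$\operatorname{dev}(\mathcal C)\le C\sqrt{(v+\log(1/\beta))/(\pi n)}.$$

**A common scale.** Given a score $s$, let $H$ be its rank under $(P+\hat P)/2$. Under each of $P,\hat P,P_z,\hat P_z$, the variable $H$ has a bounded density. Denote the corresponding CDFs by $F,\hat F,F_z,\hat F_z$. The true and empirical ranks of $s$ are $F(H)$ and $\hat F(H)$.

Put $D:=F_{-1}-F_1$ and $\hat D:=\hat F_{-1}-\hat F_1$. Both are Lipschitz, vanish at $0$ and $1$, and have total variation at most $2$. Moreover, $D_s(F(t))=D(t)$, so

$$\Delta_G(s)=\int|D|\,dF,\qquad \mathrm{KS}(s)=\|D\|_\infty,$$

and likewise with hats. For fixed seed and tie-breaker, $H$ is a nondecreasing function of $s$. Deviation bounds for level sets or band sets therefore pass, by averaging, to the corresponding events for $H$.

We will also use

$$\widehat{\mathrm{KS}}(s)^2\le2\hat\Delta_G(s).\tag{5}$$

To see this, suppose $\hat D(t)=a>0$; the negative case is symmetric. Then

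$$\frac{a^2}2=\int_0^t\hat D_+\,d\hat D\le\int|\hat D|\,d\hat F_{-1},\qquad \frac{a^2}2=-\int_t^1\hat D_+\,d\hat D\le\int|\hat D|\,d\hat F_1,$$

and $\hat F$ is a mixture of $\hat F_1$ and $\hat F_{-1}$.

**Lemma B.2.** *If, for each seed, all level sets of $s$ lie in $\mathcal C$, then the empirical values of $\Delta_G(s)$, $\mathrm{KS}(s)$ and $\mathrm{GAcc}(s)$ are within $3\operatorname{dev}(\mathcal C)$ of the true ones.*

*Proof.* Let $\xi=\operatorname{dev}(\mathcal C)$. Both $\|D-\hat D\|_\infty$ and $\|F-\hat F\|_\infty$ are at most $\xi$. Integration by parts gives $\big|\int|D|\,d(F-\hat F)\big|\le2\xi$. This proves the first two claims.

For the third, write $F(H)=\int\mathbf 1\{H>t\}\,dF(t)$ to obtain $|(\mathbb E-\hat{\mathbb E})[YF(H)]|\le\xi$. Replacing $F$ by $\hat F$ and estimating $\mathbb P(Y=-1)$ each add at most $\xi$. □

**Lemma B.3.** *Suppose the $m$-band sets have deviation at most $\xi$, where $\xi>0$, and let $s\in\mathcal S\cup\{0\}$. Each of the following holds for some $\nu$ and $A$ as in Lemma B.1 with $\|\nu\|\le3\xi$.*

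*(a) $\|D_s-A\|_\infty\le\widehat{\mathrm{KS}}(s)+3\xi/m$.*

*(b) The measure $\nu$ has a density that is constant on each $(\frac{j-1}m,\frac jm)$, and*

$$\|D_s-A\|_1\le\hat\Delta_G(s)+\xi\,\widehat{\mathrm{KS}}(s)+3\xi/m.$$

*Proof.* Let $e:=D-\hat D$. For any $m$ intervals $[a_j,b_j]$ with disjoint interiors,

$$\sum_j|e(b_j)-e(a_j)|\le2\xi.\tag{6}$$

Indeed, the increments of each sign add up to the error in the gap of a single band event.

(a) Starting from $t_0=0$, let $t_i$ be the first $t>t_{i-1}$ with $|e(t)-e(t_{i-1})|=3\xi/m$. By Eq. (6), this process stops after fewer than $m$ steps. For $t<1$, let $B(t):=e(t_i)$ for the last $t_i\le t$, and let $B(1):=0$.

Then $\|e-B\|_\infty\le3\xi/m$, and $B$ has at most $m$ jumps, each of size at most $3\xi/m$. Thus $B(t)=\nu_0((t,1])$ for a signed measure $\nu_0$ of mass zero with $\|\nu_0\|\le3\xi$. Let $\nu$ be the image of $\nu_0$ under $F$. For $t=\max\{t':F(t')\le u\}$,

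$$D_s(u)-A(u)=D(t)-B(t)=\hat D(t)+e(t)-B(t),$$

which proves (a).

(b) Now choose $0=t_0<\dots<t_m=1$ with $F(t_j)=j/m$. Let $A$ interpolate the values $A(j/m)=e(t_j)$ linearly, and let $\nu=-dA$. By Eq. (6), $\|\nu\|\le2\xi$, and the oscillations of $e$ on the intervals $[t_{j-1},t_j]$ sum to at most $2\xi$. On each such interval, $|e-A\circ F|$ is at most the oscillation of $e$. Hence

$$\|D_s-A\|_1=\int|D-A\circ F|\,dF\le\int|\hat D|\,dF+\frac{2\xi}m.$$

It remains to replace $dF$ by $d\hat F$. Let $N_v$ be the number of components of the open set $\{|\hat D|>v\}$. The integral $\int_0^\infty N_v\,dv$ is the upward variation of $|\hat D|$, which is at most $1$. A union of $N_v$ intervals splits into at most $1+N_v/m$ disjoint unions of at most $m$ intervals. Therefore

$$\int|\hat D|\,d(F-\hat F)=\int_0^{\widehat{\mathrm{KS}}(s)}(P-\hat P)\big(|\hat D(H)|>v\big)\,dv\le\xi\,\widehat{\mathrm{KS}}(s)+\frac\xi m.\qquad\square$$

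*Proof of Theorem 4.1.* Put $\xi:=\tau\delta/4$. Definition 3.2 gives

$$m\delta\le2,\qquad m^3\varepsilon\le27\tau.\tag{7}$$

If $\mathcal S$ contains a feasible score, fix one, $s^*$, whose accuracy is within $\delta$ of the supremum over feasible scores. With probability at least $1-\beta$, the following events all hold.

(i) On the first half, the $m$-band sets have deviation at most $\xi$.

(ii) On the first half, the level sets of $s^*$ have deviation at most $\zeta/3$.

(iii) On the second half, the level sets of $\hat s$, together with $Q$ and $Q^c$, have deviation at most $\zeta/3$.

For (iii), condition on the first half. The class is a chain plus two sets, so it has at most six traces on three points and VC dimension at most $2$.

*Fairness.* By (iii) and Lemma B.2, the second half estimates $\Delta$ and $\mathrm{GAcc}$ within $\zeta$, uniformly over $\mathcal T:=\mathcal T(\hat s,Q)$. Hence the output has $\Delta\le\varepsilon$. If no $s^*$ exists, we are done. Otherwise it suffices to find a score in $\mathcal T$ with $\Delta\le\varepsilon-2\zeta$ and accuracy at least $\mathrm{GAcc}(s^*)-C\delta$, since such a score is feasible in step 2.

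*The first stage.* By (ii), $s^*$ is feasible in step 1. By (i) and Lemma B.2,

$$\mathrm{GAcc}(\hat s)\ge\mathrm{GAcc}(s^*)-6\xi,\qquad \operatorname{gap}(Q)\ge\tau-2\xi\ge\tau/2.$$

*Cancelling the main error.* Apply Lemma B.1 to $\hat s$ with the measure from Lemma B.3, using part (a) for KS and part (b) for $\Delta_G$. Here $\rho\le3\xi/\tau\le\delta$, so the resulting score $T_1\in\mathcal T$ loses at most $2\delta$. In the first case, $\mathrm{KS}(T_1)\le\varepsilon+\zeta+3\xi/m$. In the second, Eq. (5) gives

$$\Delta_G(T_1)\le(1+m\delta)\big(\varepsilon+\zeta+2\xi\sqrt\varepsilon+3\xi/m\big).$$

By Eq. (7), $\sqrt\varepsilon\le C/m$ and $m\delta\varepsilon\le C\tau\delta/m$. In both cases, therefore,

$$\Delta(T_1)\le a+b,\qquad a:=\varepsilon-2\zeta\ge\varepsilon/2,\qquad b:=C\tau\delta/m.$$

*Removing the remainder.* Since $\Delta_G\le\Delta$, Theorem 3.1 turns $T_1$ into an exactly fair $T_0\in\mathcal T$ at a loss of at most $5((a+b)/\tau)^{2/3}$. Use $U_{T_0}$ with probability $b/(a+b)$, and $U_{T_1}$ otherwise. This mixture lies in $\mathcal T$. It is uniform and thus equals its own rank, so its curve and accuracy are the corresponding averages. It has $\Delta\le a$, and its loss relative to $T_1$ is at most

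$$\frac{5b}{\tau^{2/3}(a+b)^{1/3}}\le C\min\Big\{\Big(\frac\delta m\Big)^{2/3},\ \frac\delta m\Big(\frac\tau\varepsilon\Big)^{1/3}\Big\}\le C\delta,$$

by Definition 3.2. □

*Proof of Theorem 4.2.* We use two facts.

The first is the one-inclusion theorem of Haussler et al. (1994). For a class of VC dimension $d$, there is a prediction rule with the following guarantee. For any set $L$ in the class and any $i$ points in uniformly random order, it predicts whether the last point lies in $L$ from the memberships of the others, with error probability at most $2d/i$.

The second is that an integer random variable $W$ with $\mu=\mathbb E|W|$ has entropy at most $3\sqrt\mu$. Indeed, the geometric law maximizes the entropy of $|W|$, giving at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. The sign adds at most $\min\{1,\mu\}\le\sqrt\mu$.

Suppose the $m$-band sets shatter $N$ points. Each band set has the form $\{f\text{ is odd}\}$, where $f=\sum_{j=1}^{2m}\mathbf 1_{L_j}$ for nested level sets $L_1\supseteq\dots\supseteq L_{2m}$. Choose one such $f$ for each of the $2^N$ subsets, and draw $f$ uniformly from these choices. Independently, list the points in uniformly random order $x_1,\dots,x_N$.

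Nestedness gives $L_j=\{f\ge j\}$. Thus $f(x_1),\dots,f(x_{i-1})$ determine the memberships of these points in every $L_j$. Summing the $2m$ one-inclusion predictions gives a prediction of $f(x_i)$ whose integer error $W_i$ satisfies $\mathbb E|W_i|\le4dm/i$. Given the order and the earlier values, $f(x_i)$ is determined by $W_i$. The chain rule for entropy yields

$$N\log2\le\sum_{i=1}^N3\sqrt{4dm/i}\le12\sqrt{dmN},$$

so $N\le300\,dm$. □

*Proof of Proposition 4.3.* Define $\xi$, $\zeta$ and $Q$ as above with $m=1$. We obtain a loss of $C\delta$, which suffices after rescaling $\delta$.

(a) At rate $\alpha$, each $s\in\mathcal S$ induces a mixture of indicators of level sets. On the first half, choose a mixture $f$ of such indicators with maximal empirical accuracy, subject to an empirical acceptance rate within $\xi$ of $\alpha$ and an absolute empirical gap at most $\varepsilon+\xi$. The constant $\alpha$ is always feasible, and on event (i) so is every comparator. Thus $f$ loses $O(\xi)$, has rate within $2\xi$ of $\alpha$, and has absolute gap at most $\varepsilon+2\xi$.

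Mixing $f$ with $\mathbf 1_Q$ or $\mathbf 1_{Q^c}$, with some weight at most $4(\xi+\zeta)/\tau\le5\delta$, brings the absolute gap to at most $\varepsilon-2\zeta$. By Hoeffding's inequality and linearity, the second half estimates the gaps of all such mixtures within $\zeta$. Choose the least weight whose estimated absolute gap is at most $\varepsilon-\zeta$, and return the random decision as a two-valued score. Its disparity is at most $\varepsilon$ at every rate. Cutting it at rate exactly $\alpha$ changes an $O(\delta)$ fraction of decisions.

(b) Let $G_z$ be the CDF of $U_{\hat s}$ in group $z$. The quantile-matched score $G_Z(U_{\hat s})$ is uniform and exactly fair. It loses at most $\Delta_G(\hat s)\le\Delta(\hat s)$, because $|G_z(u)-u|\le|D_{\hat s}(u)|$. Lemma B.2 gives $\Delta(\hat s)\le\varepsilon+\zeta+3\xi$. Mixing the two ranks therefore reaches $\Delta\le\varepsilon-2\zeta$ at a loss of at most $3\zeta+3\xi$.

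Run step 2 over scores that, for each seed, are nondecreasing in $\hat s$ within each group. Their level sets have VC dimension at most $2$, so the argument based on event (iii) applies. □

### B.3 Proofs Related to Section 5

*Proof of Lemma 5.2.* We construct a dual certificate. Let $b(0)=0$, with $b'=(-1)^j\lambda$ on the part of $\Omega$ in block $j$ and $b'=0$ elsewhere. The signs alternate, so $|b|\le4h\lambda=1/(128\tau)$.

Let $\psi(0)=0$ and $\psi'(u):=y(x)-w(x)b'(u)$, where $x$ is any point assigned to the cell containing $u$. This does not depend on the choice of $x$. It equals $-1$ on the first cell, and on a middle cell it equals $4hj+\chi\lambda\gamma$ for anchors and hidden points alike. Define

$$\Phi_x(u):=y(x)u-w(x)b(u)-\psi(u).$$

Since $U$ is uniform and $\mathbb E[w(X)b(U)]=\int b'D_T$,

$$\mathbb E[YU]=\mathbb E\,\Phi_X(U)+\int_0^1\psi+\int_0^1b'D_T.$$

The last term is at most $\lambda\int_\Omega|D_T|$, and for $T=s_\omega$ it equals $\lambda\kappa\Delta(s_\omega)$. Each $\Phi_x$ is constant on the cell of $x$, which is where $s_\omega$ ranks $x$. It remains to bound how much $\Phi_x$ drops outside that cell.

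Let $x\notin K$. Give the first two cells the nominal levels $-1$ and $0$. Give the cells of block $j$ the levels $4hj-h$, $4hj$, $4hj$, $4hj+h$. Distinct levels differ by at least $h$. Put $\mu:=\lambda\max\{\gamma,\sigma\}\le h/8$.

The value $y(x)$ is within $2\mu$ of the level of its cell, $\psi'(u)$ is within $\mu$ of the level at $u$, and $|w(x)b'(u)|\le\mu$. On any cell of a different level, $\Phi_x$ therefore increases toward the cell of $x$ with slope at least $h-4\mu\ge2\lambda\gamma$. If $x$ lies in a middle cell, then on the other middle cell of its block this slope is exactly $2\lambda\gamma$. So the drop is at least $2\lambda\gamma$ times the distance from $u$ to the cell of $x$. For a hidden point, that distance is at least $(\chi(x)(o(x)-u))_+$.

Let $x\in K$. Then $\Phi_x=0$ on $[0,1/4]$ and $\Phi_x(u)=1/4-u$ on $[1/4,1/2]$. On $[1/2,1]$ we have $\psi'\ge0$, so $\Phi_x\le-1/4+16\tau|b|\le-1/8$. The drop is thus at least $\frac18\mathbf 1\{u>3/8\}$. Taking expectations proves the lemma. □

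*Proof of Theorem 5.3.* For a small enough constant $c$ in Theorem 3.3, we have

$$k\ge1,\qquad k\asymp m,\qquad k^2\delta\le2^{-20},\qquad 22k^3\varepsilon\le\tau.$$

Choose $\sigma$ so that $\Delta(s_\omega)=\varepsilon_0$, where $\varepsilon_0=\varepsilon$ in the unrelaxed problem.

Consider two distributions that differ only in their functions $w,w'$. Bounding the Kullback–Leibler divergence between Bernoulli laws by their $\chi^2$ divergence gives, for one observation,

$$\mathrm{KL}\le4\pi\,\mathbb E(w-w')^2.\tag{8}$$

Since $\lambda(\varepsilon-\varepsilon_0)\le\delta$, Lemma 5.2 shows that every score $T$ that succeeds under $P^\omega$ satisfies

$$\lambda\Big(\kappa\varepsilon-\int_\Omega|D_T|\Big)+\frac18\mathbb P\big(X\in K,U>\tfrac38\big)+2\lambda\gamma\,\mathbb E\big[(\chi(o-U))_+;X\text{ hidden}\big]\le2\delta.\tag{9}$$

All three terms are nonnegative, because $\Delta(T)\le\varepsilon$.

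(a) Arrange $\mathcal X$ in layers in the order of the cells, placing $x_-$ below $x_+$ and merging the two middle cells of each block. A level set that contains a point contains all higher layers. Every shattered set therefore lies within one layer. A layer is either a single point or a merged layer with $2^d+2<2^{d+1}$ traces. Hence the level dimension is at most $d$.

Take $\gamma:=2^{19}\tau\delta\le\tau/k^2$. For a score with rank $U$, define the misplaced mass

$$M:=\mathbb P\big(X\text{ hidden},\ \chi(X)(U-o(X))\le0\big).$$

Hidden points have total mass $kh=1/8$, so $M\le1/8$ always. Since $U$ is uniform, it lies within $h/8$ of some block midpoint with probability $kh/4=1/32$. For a successful score, Eq. (9) bounds the remaining misplaced mass by $8\delta/(\lambda h\gamma)=1/128$. A learner with failure probability at most $1/10$ thus satisfies, for every $\omega$,

$$\mathbb EM\le\frac5{128}+\frac1{80}<\frac7{128}.\tag{10}$$

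We now apply Assouad's argument (Tsybakov, 2009). Flipping one coordinate of $\omega$ changes $w$ by $2\gamma$ on a set of mass $h/d$. Suppose $n\le kd/(64\pi\gamma^2)$. By Eq. (8), the two sample laws have divergence at most $1/32$, and by Pinsker's inequality their total variation distance is at most $1/8$.

For a hidden point $x$, the quantity $\mathbb P(U>o(x)\mid X=x)$ is determined by the learner's output, because the law of $X$ is fixed. It is therefore a randomized test of $\chi(x)$. Averaged over uniform $\omega$, its error is at least $(1-1/8)/2=7/16$. Summing over hidden points gives an average $\mathbb EM\ge7/128$, contradicting Eq. (10). Hence $n>kd/(64\pi\gamma^2)$, which proves (a).

(b) Take $\gamma=0$ and $\theta:=\min\{2^9\varepsilon,\,2^{16}\tau\delta/k\}\le\tau$. Obtain $P^+$ and $P^-$ from $P^\omega$ by replacing $w$ with $w\pm\theta(\frac14-\mathbf 1_K)$. Both satisfy Eq. (2), since $\mathrm{KS}(s_0)\ge2\tau-\theta$. A score has the same rank $U$ under all three distributions. If its curve under $P^\omega$ is $D$, its curves under $P^\pm$ are $D\pm\theta G$, where

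$$G(u):=\frac{1-u}4-\mathbb P(X\in K,\ U>u).$$

We claim that no score can succeed under $P^\omega$ and meet the budget under both $P^+$ and $P^-$. Suppose one does. By Eq. (9), $\mathbb P(X\in K,U>3/8)\le16\delta\le1/32$. Hence $G\ge1/32$ on $[3/8,3/4]$.

- For $\Delta_G$, averaging the two constraints gives $\int\max\{|D|,\theta|G|\}\le\varepsilon$. The interval $(3/8,1/2)$ has length $1/8$ and lies outside $\Omega$.
- For KS, the two constraints give $|D|\le\varepsilon-\theta|G|$ pointwise. The set $\Omega$ has measure $1/4$, and $\Omega\cap[1/2,3/4]$ has measure $1/8$.

In both cases,

$$0\le\int_\Omega|D|\le\kappa\varepsilon-\frac\theta{256}.$$

This forces $\theta\le2^8\varepsilon$. By Eq. (9), it also forces $\theta\le512\delta/\lambda=2^{15}\tau\delta/k$. Together these contradict the choice of $\theta$, proving the claim.

On samples from $P^\omega$, the learner succeeds with probability at least $0.9$. For one of the two signs, say $+$, its output therefore violates the budget of $P^+$ with probability at least $0.45$. On samples from $P^+$, this event has probability at most $\beta$. Eq. (8) and the data-processing inequality give

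$$4\pi\theta^2n\ge0.45\log(1/\beta)-\log2\ge0.14\log(1/\beta).$$

Substituting the value of $\theta$ proves (b). □

*Proof of Corollary 5.4.* (a) In Example 5.1, take $\gamma=0$, $k=\lfloor(\tau/(22\varepsilon))^{1/3}\rfloor$ and $\Delta(s_\omega)=\varepsilon$. The set $\{x_+\}$ has gap $2\tau$. By Lemma 5.2, every exactly fair score loses at least $\lambda\kappa\varepsilon\ge k\varepsilon/(256\tau)\ge c(\varepsilon/\tau)^{2/3}$.

(b) The upper bound follows from Theorem 3.3. For the lower bound, map Example 5.1 into $[0,1]^2$ by $x\mapsto(s_\omega(x),s_0(x))$. Composing with this map turns any learner for $\mathcal S$ into a learner for $\{s_\omega,s_0\}$. Theorem 5.3(b) then applies with $m\asymp\varepsilon^{-1/3}$. □
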